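\documentclass[abstract,DIV=12,11pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hyp}{\mathcal H}
\newcommand{\Con}{\mathcal C}
\newcommand{\Xs}{\mathcal X}
\newcommand{\Dist}{\mathcal D}
\newcommand{\Loss}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\VC}{VC}

\title{Weak to Strong Learning with\\ Arbitrarily Small Advantage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Larsen and Ritzert showed that turning a weak learner with advantage $\gamma$ and a base class of VC-dimension $d$ into a learner with error $\eps$ takes $\Theta(d\gamma^{-2}/\eps)$ samples when $\gamma>2^{-d}$. They left smaller advantages open, and for these the known bounds differ by a power of $1/\gamma$. We show that the answer is $d\gamma^{-2d/(d+1)}/\eps$. The exponent is exact for every $d\ge5$. The whole expression is tight up to universal constants when $\gamma\ge2^{-d^2}$, and for all $\gamma$ if hypotheses may be negated for free. No class of VC-dimension $d$ that is closed under negation attains this exponent. Our lower bound uses halfspaces with restricted normals, whose VC-dimension we bound by a topological argument. We also determine how the sample size $m_0$ of the weak learner enters: when $d\le m_0\le d\gamma^{-2}$ and $d=\Omega(\log(1/\gamma))$, the sample complexity is $\Theta(\sqrt{dm_0}/(\gamma\eps))$.
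\end{abstract}

\section{Introduction}

Kearns and Valiant~\cite{KV} asked whether an algorithm that barely beats random guessing can always be made arbitrarily accurate. Schapire~\cite{Sch} proved that it can, and AdaBoost~\cite{FS} made the conversion practical. The basic statistical question about this conversion is how much training data it needs.

Suppose the weak learner has error at most $1/2-\gamma$ and picks its hypotheses from a base class of VC-dimension $d$. Larsen and Ritzert~\cite{LR} proved that
\begin{equation}\label{eq:LR}
O\left(\frac{d\gamma^{-2}}{\eps}+\frac{\ln(1/\delta)}{\eps}\right)
\end{equation}
samples suffice for error $\eps$ and failure probability $\delta$. They gave a matching lower bound for $\gamma>2^{-d}$ and asked what happens below that threshold.

The remaining range is the one in which simple rules of thumb are combined to fit a complicated target. Once the base class is fixed, harder targets mean smaller advantages, and $\gamma>2^{-d}$ fails after a constant. In this range, the results of Alon, Gonen, Hazan and Moran~\cite{AGHM} and of da Cunha, Larsen and Zou~\cite{CLZ} place the coefficient of $1/\eps$ between
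\[
\Omega_d\big(\gamma^{-2+2/d}\big)\qquad\text{and}\qquad O_d\big(\gamma^{-2+2/(d+1)}\big).
\]
The exponents differ, and both bounds hide unspecified functions of $d$.

We show that the sample complexity is governed by the single expression
\begin{equation}\label{eq:main}
\frac{d\gamma^{-2d/(d+1)}}{\eps}+\frac{\ln(1/\delta)}{\eps}.
\end{equation}
It is an upper bound for all parameters, and its exponent is optimal for every $d\ge5$. It agrees with~\eqref{eq:LR} up to constants exactly when $\gamma\ge2^{-O(d)}$. We then turn to the sample size of the weak learner, which appears in neither formula, and determine when and by how much it lowers~\eqref{eq:LR}.

\subsection{Weak and strong learning}

Let $\Con,\Hyp\subseteq\{-1,1\}^{\Xs}$ be a concept class and a base class. For a target $c\in\Con$ and a distribution $\Dist$ over $\Xs$, write $\Loss_\Dist(h)=\Pr_{x\sim\Dist}[h(x)\ne c(x)]$. A sample is a point drawn from $\Dist$ together with its label, and samples are independent. We use the model of~\cite{LR}.

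\begin{definition}
An algorithm with outputs in $\Hyp$ is a \emph{$\gamma$-weak learner} for $\Con$ if there are $m_0\in\mathbb N$ and $\delta_0<1$ such that, for all $c\in\Con$ and all $\Dist$, its output $h$ on $m_0$ samples has $\Loss_\Dist(h)\le1/2-\gamma$ with probability at least $1-\delta_0$.
\end{definition}

\begin{definition}
An algorithm is a \emph{strong learner} for $\Con$ with sample complexity $m(\eps,\delta)$ if, for all $c\in\Con$, all $\Dist$ and all $\eps,\delta\in(0,1)$, its output $h$ on $m(\eps,\delta)$ samples has $\Loss_\Dist(h)\le\eps$ with probability at least $1-\delta$.
\end{definition}

Write $\pm\Hyp=\Hyp\cup\{-h:h\in\Hyp\}$. Asymptotic notation without a subscript hides only universal constants. Our upper bound is the following.

\begin{theorem}\label{thm:upper}
Let $\VC(\Hyp)\le d$ with $d\ge1$, and let $0<\gamma<1/2$. Any $\gamma$-weak learner with outputs in $\Hyp$, or in $\pm\Hyp$, can be converted into a strong learner with
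\[
m(\eps,\delta)=O\left(\frac{d\gamma^{-2d/(d+1)}+\ln(1/\delta)}{\eps}\right).
\]
\end{theorem}

The conversion is bagged AdaBoost~\cite{Lar,CLZ}. It uses the weak learner as a black box, and it runs in polynomial time if the weak learner does. Our main result is that no algorithm does better.

\begin{theorem}\label{thm:lower}
Let $d\ge5$ and $0<\gamma\le1/4$. There are a finite set $\Xs$, a class $\Hyp$ with $\VC(\Hyp)\le d$, and a class $\Con$ that has a $\gamma$-weak learner with outputs in $\Hyp$, such that every strong learner for $\Con$ has
\[
m(\eps,\delta)=\Omega\left(\frac{\kappa\, d\gamma^{-2d/(d+1)}+\ln(1/\delta)}{\eps}\right),
\qquad
\kappa=\begin{cases}1&\text{if }\gamma\ge2^{-d^2},\\ d^{-5/2}&\text{otherwise,}\end{cases}
\]
for all $\eps\le1/8$ and $\delta\le1/100$. If the weak learner may output from $\pm\Hyp$, the same holds with $\kappa=1$ for all $d\ge2$ and all $0<\gamma\le1/4$.
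\end{theorem}

Some restriction on $d$ is needed in the first statement. If $\VC(\Hyp)=1$, then on any two points $\Hyp$ misses a labeling. Under the uniform distribution on these points, no hypothesis has positive advantage for that labeling. Hence $\VC(\Con)\le1$, and the sample complexity does not grow with $1/\gamma$ at all. We do not settle $d\in\{2,3,4\}$.

Theorem~\ref{thm:upper} also explains why the earlier lower bound stops at the exponent $2-2/d$. It uses a class that is closed under negation. For such a class, fix a point $x_0$ and let $\Hyp'=\{h\in\Hyp:h(x_0)=1\}$. Then $\Hyp=\pm\Hyp'$, and whenever $\Hyp'$ shatters $Y$, the class $\Hyp$ shatters the larger set $Y\cup\{x_0\}$. So Theorem~\ref{thm:upper} applies with $d-1$ in place of $d$. The hardest base classes are therefore not closed under negation.

Our last result concerns $m_0$. If $\delta_0$ may be arbitrarily close to one, then $m_0$ carries no information, since a learner for a finite base class can simply guess. We therefore measure the advantage in expectation, as is also done in~\cite{AGHM}. Call an algorithm a \emph{$(\gamma,m_0)$-weak learner} for $\Con$ if its output on $m_0$ samples has $\E[\Loss_\Dist(h)]\le1/2-\gamma$ for all $c\in\Con$ and all $\Dist$. Blanc, Hayderi, Koch and Tan~\cite{BHKT} observed that $O(m_0/\gamma)$ samples suffice for constant error, whatever the base class. When $d\le m_0\le d\gamma^{-2}$, the truth lies below both this bound and~\eqref{eq:LR}.

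\begin{theorem}\label{thm:m0}
For integers $d,m_0\ge1$ and $0<\gamma<1/2$, let
\[
D_0=\min\left\{\frac{m_0}{\gamma},\ \frac{\sqrt{dm_0}}{\gamma},\ \frac d{\gamma^2}\right\}.
\]
\begin{enumerate}
\item If $\Con$ has a $(\gamma,m_0)$-weak learner whose base class has VC-dimension at most $d$, then $\Con$ has a strong learner with $m(\eps,\delta)=O((D_0+\ln(1/\delta))/\eps)$.
\item If $\gamma$ is below a universal constant and $d\ge24\log_2(1/\gamma)$, then for some such $\Con$, every strong learner has $m(\eps,\delta)=\Omega((D_0+\ln(1/\delta))/\eps)$ for all $\eps\le1/8$ and $\delta\le1/100$.
\end{enumerate}
\end{theorem}

For example, take $d=\Theta(\log(1/\gamma))$ and $m_0=1/\gamma$. Up to logarithms, both earlier bounds are $\gamma^{-2}$, whereas $D_0$ is $\gamma^{-3/2}$. The strong learner in Theorem~\ref{thm:m0} knows $\Con$, and we do not claim that it is efficient.

\subsection{Main ideas and the \texorpdfstring{$\gamma$}{gamma}-VC dimension}

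Let $\Delta(\Hyp)$ be the set of convex combinations of hypotheses in $\Hyp$. A finite set $Y$ is \emph{$\gamma$-interpolated} by $\Hyp$ if for every $\sigma\in\{-1,1\}^Y$ some $f\in\Delta(\Hyp)$ has margin $\sigma_xf(x)\ge\gamma$ at all $x\in Y$. By the minimax theorem, this says that for every labeling of $Y$ and every distribution on $Y$, some $h\in\Hyp$ has correlation at least $\gamma$ with the labels. The \emph{$\gamma$-VC dimension} $\VC_\gamma(\Hyp)$, introduced in~\cite{AGHM}, is the largest size of such a set. It controls the sample complexity of boosting through the following refinement of~\cite{LR}.

\begin{theorem}[{da Cunha, Larsen and Zou~\cite{CLZ}}]\label{thm:CLZ}
There is a universal constant $\alpha\in(0,1)$ with the following property. Given a $\gamma$-weak learner with base class $\Hyp$ and $m$ samples, bagged AdaBoost combines $O(\gamma^{-2}\ln m\,\ln(m/\delta))$ weak hypotheses into a classifier whose error is $O((\VC_{\alpha\gamma}(\Hyp)+\ln(1/\delta))/m)$ with probability at least $1-\delta$.
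\end{theorem}

As in~\cite{LR}, a failed call to the weak learner is detected on the training data and repeated. Our task is thus to find the largest possible $\gamma$-VC dimension at VC-dimension $d$.

For the upper bound, Alon et al.\ invoke Matou\v sek's discrepancy theorem~\cite{Mat}. We redo its chaining argument with the Gaussian measure method of Gluskin~\cite{Glu} and Giannopoulos~\cite{Gia}. The technique is standard, and what we add is the sharp dependence on $d$.

The lower bounds in~\cite{LR,CLZ} use the random classes of Gr{\o}nlund et al.~\cite{GKLMN} and bound the VC-dimension by $\log_2|\Hyp|$. This cannot work for small $\gamma$, because interpolating $n$ points takes at least $n$ hypotheses. Our first construction uses hyperplanes over a finite field instead. It weights them by likelihood ratios, as in the soft-covering argument of information theory~\cite{Wyn}, and matches the upper bound up to a universal constant. However, it needs the constant hypothesis $+1$. Unless negation is free, adding that hypothesis raises the VC-dimension by one and so changes the exponent.

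Our second construction avoids this loss. Halfspaces in $\R^d$ have the desired growth $\gamma^{-2d/(d+1)}$, as shown in~\cite{AGHM} from Alexander's discrepancy bound~\cite{Ale}, but their VC-dimension is $d+1$. Upward-facing halfspaces have VC-dimension $d$, but every convex combination of them increases with height, so it cannot fit arbitrary labels. We take a cone of upward normals and add five normals that point slightly downward. The five together cancel the increasing trend. The key step, based on the Knaster--Kuratowski--Mazurkiewicz lemma, is that they do not raise the VC-dimension. Since the class is not closed under negation, a discrepancy bound no longer yields large margins, and we construct the voting classifiers directly.

Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}, Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}, and Section~\ref{sec:m0} proves Theorem~\ref{thm:m0}.

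\section{Upper bound}\label{sec:upper}

Theorem~\ref{thm:upper} follows from Theorem~\ref{thm:CLZ}, applied to $\pm\Hyp$, and the next lemma.

\begin{lemma}\label{lem:upper}
If $\VC(\Hyp)\le d$ with $d\ge1$, then $\VC_\gamma(\pm\Hyp)=O(d\gamma^{-2d/(d+1)})$ for all $0<\gamma\le1$.
\end{lemma}

We use two classical facts. Haussler's packing theorem~\cite{Hau} concerns hypotheses from a class of VC-dimension $d$ that pairwise disagree on more than a $\rho$-fraction of a finite set, where $0<\rho\le1$. There are at most $e(d+1)(2e/\rho)^d\le(30/\rho)^d$ of them. \v Sid\'ak's inequality~\cite{Sid} says that centered, jointly Gaussian variables satisfy $\Pr[\forall i:|Z_i|\le a_i]\ge\prod_i\Pr[|Z_i|\le a_i]$.

\begin{proof}
Let $Y$ be $\gamma$-interpolated by $\pm\Hyp$, with $n=|Y|\ge2$, and view hypotheses as vectors in $\R^Y$. Interpolating the signs of a vector $w$ shows that
\begin{equation}\label{eq:dual}
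\max_{h\in\Hyp}|\ip wh|\ge\gamma\|w\|_1\qquad\text{for every }w\in\R^Y.
\end{equation}
We look for a $w$ with $\|w\|_1=\Omega(n)$ for which the left side is small.

For $j\ge0$ put $\rho_j=60\cdot2^{-j}n^{-1/d}$. Let $N_j\subseteq\Hyp$ be a maximal set with pairwise Hamming distances above $\rho_jn$. Then $|N_j|\le\max\{1,n2^{(j-1)d}\}$, and in particular $|N_0|\le n/2$. Stop at a level $J$ with $N_J=\Hyp$. For $1\le j\le J$, subtract from each member of $N_j$ a nearest member of $N_{j-1}$, and call the set of differences $V_j$. Each $v\in V_j$ has $\|v\|_2^2\le4\rho_{j-1}n$. Each $h\in\Hyp$ is a member of $N_0$ plus one vector from each $V_j$.

Let $k=\lceil n/2\rceil$, and let $w$ be a standard Gaussian vector in a $k$-dimensional subspace orthogonal to $N_0$. For $v\in V_j$, the constraint
\begin{equation}\label{eq:slab}
|\ip wv|\le2\sqrt{jd}\,\|v\|_2
\end{equation}
fails with probability at most $e^{-2jd}$. By \v Sid\'ak's inequality and $1-x\ge e^{-2x}$ for $0\le x\le1/2$, all these constraints hold together with probability at least
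\[
\exp\Big(-2n\sum_{j\ge1}(2/e^2)^{jd}\Big)\ge e^{-n}.
\]

Next we bound the probability that $\|w\|_1$ is small. Let $U$ be an $n\times k$ matrix whose columns are an orthonormal basis of the subspace. By the Cauchy--Binet formula, the squares of its $k\times k$ minors sum to one. There are at most $4^k$ minors, so some set $I$ of $k$ rows has $|\det U_I|\ge2^{-k}$. The density of $w_I$ is then at most $2^k(2\pi)^{-k/2}\le1$. The $\ell_1$-ball of radius $a$ in $\R^k$ has volume at most $(2ea/k)^k$, so
\[
\Pr\big[\|w\|_1\le k/(2e^4)\big]\le e^{-3k}<e^{-n}.
\]

Hence some $w$ is orthogonal to $N_0$, satisfies all constraints~\eqref{eq:slab}, and has $\|w\|_1\ge n/(4e^4)$. For this $w$, \eqref{eq:dual} gives
\[
\frac{\gamma n}{4e^4}\le\sum_{j\ge1}4\sqrt{jd\,\rho_{j-1}n}=O\Big(\sqrt{d\,n^{1-1/d}}\Big).
\]
Thus $n^{(d+1)/d}=O(d\gamma^{-2})$, which proves the lemma.
\end{proof}

\section{Lower bound}\label{sec:lower}

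Theorem~\ref{thm:lower} rests on two constructions.

\begin{lemma}\label{lem:field}
For every integer $r\ge2$ and every $0<\gamma\le1$, there is a class $\Hyp$ that contains the constant $-1$ and satisfies
\[
\VC(\Hyp)\le r\qquad\text{and}\qquad\VC_\gamma(\Hyp\cup\{+1\})=\Omega\big(r\gamma^{-2r/(r+1)}\big).
\]
\end{lemma}

\begin{lemma}\label{lem:cone}
There is a universal constant $\alpha_0>0$ such that for every $d\ge5$ and every $0<\gamma\le\alpha_0d^{-3/2}$, there is a class $\Hyp$ with
\[
\VC(\Hyp)\le d\qquad\text{and}\qquad\VC_\gamma(\Hyp)=\Omega\big(d^{-3/2}\gamma^{-2d/(d+1)}\big).
\]
\end{lemma}

We first deduce the theorem from them.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose $\Hyp$ $4\gamma$-interpolates a set $\Xs$ with at least two points. Restrict $\Hyp$ to $\Xs$, and let $\Con=\{-1,1\}^\Xs$. For every target and distribution, some $h\in\Hyp$ has error at most $1/2-2\gamma$. Since $\Hyp$ is finite, empirical risk minimization on enough samples is a $\gamma$-weak learner. By the classical lower bounds~\cite{BEHW,EHKV}, every strong learner for $\Con$ needs $\Omega((|\Xs|+\ln(1/\delta))/\eps)$ samples when $\eps\le1/8$ and $\delta\le1/100$. The class of all labelings of $d$ points always gives $|\Xs|\ge2$, so it remains to make $\VC_{4\gamma}$ large.

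If outputs in $\pm\Hyp$ are allowed, use Lemma~\ref{lem:field} with $r=d$ and note that $\pm\Hyp\supseteq\Hyp\cup\{+1\}$.

Otherwise use Lemma~\ref{lem:field} with $r=d-1$. Adding one hypothesis raises the VC-dimension by at most one, so $\Hyp\cup\{+1\}$ has VC-dimension at most $d$. Its $4\gamma$-VC dimension is
\[
\Omega\big(d\gamma^{-2+2/d}\big)=\Omega\big(\gamma^{2/(d(d+1))}\cdot d\gamma^{-2d/(d+1)}\big).
\]
The factor $\gamma^{2/(d(d+1))}$ is $\Omega(1)$ if $\gamma\ge2^{-d^2}$, and also if $4\gamma>\alpha_0d^{-3/2}$. In the remaining case, Lemma~\ref{lem:cone} gives the claim with $\kappa=d^{-5/2}$.
\end{proof}

In both constructions we fit a random labeling on most points. The next lemma shows that this is enough. The use of the Sauer--Shelah lemma for such a step goes back to Elton~\cite{Elt}.

\begin{lemma}\label{lem:extract}
Let $\gamma>0$, and let $x_1,\dots,x_n$ be points, not necessarily distinct, with $n\ge3$. Suppose that for at least half of all $\sigma\in\{-1,1\}^n$, some $f\in\Delta(\Hyp)$ has $\sigma_if(x_i)\ge\gamma$ for all but at most $n/100$ indices $i$. Then $\VC_\gamma(\Hyp)\ge n/10$.
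\end{lemma}

\begin{proof}
There are at most $2^{0.09n}$ possible sets of exceptional indices, so one such set $E$ serves at least $2^{0.91n-1}$ labelings. These have at least $2^{0.9n-1}$ distinct restrictions to the complement of $E$, and each restriction is realized with margin $\gamma$. Since $\sum_{i\le n/10}\binom ni\le2^{0.47n}<2^{0.9n-1}$, the Sauer--Shelah lemma shows that the restrictions shatter more than $n/10$ indices. The corresponding points are distinct, because $\gamma>0$, and they are $\gamma$-interpolated.
\end{proof}

\subsection{Hyperplanes over a finite field}

\begin{proof}[Proof of Lemma~\ref{lem:field}]
Let $n\ge Ar$ for a large universal constant $A$, and pick a prime $q$ with $200n^{1/r}\le q\le400n^{1/r}$. The domain is $\mathbb F_q^{r+1}$. It has $N\ge q^r\ge200^rn$ hyperplanes through the origin. For each such hyperplane $a$, let $h_a$ be $1$ on $a$ and $-1$ elsewhere. The class $\Hyp$ consists of the $h_a$ and the constant $-1$. Put $\Hyp^+=\Hyp\cup\{+1\}$.

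Suppose $\Hyp$ shatters $Y$ and $|Y|\ge2$. For each $y\in Y$, some hyperplane contains $Y\setminus\{y\}$ but not $y$, so $Y$ is linearly independent. Also, some hyperplane contains all of $Y$. Hence $|Y|\le r$, and $\VC(\Hyp)\le r$.

Define
\[
\varphi_a(x)=\mathbf 1[x\in a]-\tfrac1q=\tfrac12h_a(x)+\big(\tfrac12-\tfrac1q\big).
\]
Since $0\in\Delta(\Hyp^+)$, we have $\varphi_a\in\Delta(\Hyp^+)$. For uniform $x$, the variables $\varphi_a(x)$ are pairwise independent, with mean $0$ and variance $v=(1-1/q)/q\ge n^{-1/r}/800$. Put $\lambda=\sqrt{r/(vn)}$. As $n^{1-1/r}\ge\sqrt A\,r/2$, we have $\lambda\le1$ when $A$ is large.

Draw points $x_1,\dots,x_n$ and signs $\sigma_1,\dots,\sigma_n$ uniformly and independently, and set
\[
\psi_a=\prod_{i=1}^n\big(1+\lambda\sigma_i\varphi_a(x_i)\big)\ge0,
\qquad
f=\frac1N\sum_a\psi_a\varphi_a.
\]
Each $\psi_a$ has mean $1$. By Markov's inequality, $N^{-1}\sum_a\psi_a\le4$ with probability at least $3/4$, and in that case $f/4\in\Delta(\Hyp^+)$.

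Fix $i$. The margin $\sigma_if(x_i)$ is the average of the variables $Z_a=\sigma_i\varphi_a(x_i)\psi_a$. Expectations factor over the $n$ indices, and for $a\ne a'$ we get
\[
\E[Z_a]=\lambda v,\qquad
\E[Z_aZ_{a'}]=\lambda^2v^2,\qquad
\E[Z_a^2]\le2v(1+\lambda^2v)^{n-1}\le2ve^r.
\]
So the $Z_a$ are uncorrelated, and Chebyshev's inequality gives
\[
\Pr\big[\sigma_if(x_i)<\lambda v/2\big]\le\frac{8e^r}{N\lambda^2v}=\frac{8e^rn}{Nr}\le\frac1{400}.
\]
With probability at least $3/4$, this event occurs for at most $n/100$ indices.

Both conclusions hold with probability at least $1/2$. We may therefore fix $x_1,\dots,x_n$ so that they hold for at least half of all $\sigma$. By Lemma~\ref{lem:extract}, $\Hyp^+$ interpolates at least $n/10$ points with margin
\[
\lambda v/8\ge\alpha\sqrt r\,n^{-(r+1)/(2r)},
\]
where $\alpha\in(0,1)$ is a universal constant.

Given $\gamma$, take $n=\lfloor(\alpha^2r\gamma^{-2})^{r/(r+1)}\rfloor$, and note that $r^{r/(r+1)}\ge r/2$. If $n\ge Ar$, the construction proves the lemma. Otherwise $r\gamma^{-2r/(r+1)}=O(r)$, and the class of all labelings of $r$ points proves it.
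\end{proof}

\subsection{Halfspaces with restricted normals}

We now prove Lemma~\ref{lem:cone}. Let $d\ge5$, and write points of $\R^d$ as $x=(\xi,t)$, with $\xi\in\R^{d-1}$ and height $t\in\R$. Put $b=10\sqrt d$ and $M=20b$. Define five linear forms that sum to zero:
\[
\ell_j(\xi)=\xi_j\quad(j=1,\dots,4),\qquad \ell_5(\xi)=-(\xi_1+\xi_2+\xi_3+\xi_4).
\]
A \emph{threshold} of a real function $u$ is a hypothesis that equals $1$ exactly where $u>\tau$, for some $\tau\in\R$. The class $\Hyp$ consists of all thresholds of the functions
\[
u_\beta(x)=t-\ip\beta\xi\quad\big(\beta\in[-b,b]^{d-1}\big)
\qquad\text{and}\qquad
g_j(x)=M\ell_j(\xi)-t\quad(j=1,\dots,5).
\]

\paragraph{The VC-dimension.}
We use the Knaster--Kuratowski--Mazurkiewicz lemma~\cite{KKM} in the following form. If closed sets $F_1,\dots,F_5$ cover a $4$-dimensional simplex and each $F_j$ is disjoint from the $j$-th facet, then the five sets have a common point.

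\begin{lemma}\label{lem:vc}
$\VC(\Hyp)\le d$.
\end{lemma}

\begin{proof}
Suppose $\Hyp$ shatters a set $Y$ of $d+1$ points. All hypotheses are halfspaces, so $Y$ is affinely independent by Radon's theorem. Hence for each $p\in\R^4$ there is a unique $w(p)\in\R^Y$ with
\[
\sum_{x\in Y}w_x(p)=0,\qquad\sum_{x\in Y}w_x(p)\,x=(p,0,\dots,0,-1),
\]
and $w(p)$ is an affine function of $p$. For a labeling $s\in\{-1,1\}^Y$, define the polyhedron
\[
P_s=\{p\in\R^4: s_xw_x(p)\ge0\text{ for all }x\in Y\}.
\]
These polyhedra cover $\R^4$.

Suppose $s$ is realized by the threshold of a linear function $u$ at level $\tau$, and let $p\in P_s$. Every term of $\sum_xw_x(p)(u(x)-\tau)$ is nonnegative, and the sum equals $u(p,0,\dots,0,-1)$. This has two consequences.
\begin{enumerate}
\item[(a)] If $s$ is realized by a threshold of $g_j$, then $P_s\subseteq\{p:\ell_j(p)\ge-1/M\}$.
\item[(b)] Let $O=\{p:\|p\|_1<1/b\}$. For $p\in O$ we have $u_\beta(p,0,\dots,0,-1)\le-1+b\|p\|_1<0$ for all $\beta$. So if $P_s$ meets $O$, then $s$ is realized by a threshold of some $g_j$.
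\end{enumerate}

Consider the simplex $\Sigma=\{p:\ell_j(p)\ge-2/M\text{ for }j=1,\dots,5\}$. Its points have $\|p\|_1\le18/M$, so $\Sigma\subseteq O$. Let $F_j$ be the union of the $P_s$ over all $s$ realized by thresholds of $g_j$. By (b), these closed sets cover $\Sigma$. By (a), $F_j$ is disjoint from the facet $\ell_j=-2/M$. So the $F_j$ have a common point. That is, there are labelings $s^1,\dots,s^5$, with $s^j$ realized by a threshold of $g_j$, such that
\[
P=P_{s^1}\cap\dots\cap P_{s^5}\ne\emptyset.
\]

By (a), $P\subseteq\Sigma$. Thus $P$ is a nonempty bounded polyhedron, and it has a vertex $p^*\in O$. At a vertex, four linearly independent constraints are tight. They belong to a set $Z$ of four points of $Y$, and $p\mapsto(w_x(p))_{x\in Z}$ is an affine bijection of $\R^4$ that sends $p^*$ to $0$. Since $O$ is open, every labeling of $Z$ is the strict sign pattern of $(w_x(p))_{x\in Z}$ for some $p\in O$. By (b), every labeling of $Z$ is then realized by a threshold of some $g_j$.

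The positive sets of the thresholds of one function are nested. So each $g_j$ realizes at most one labeling of $Z$ with exactly two positive points. There are six such labelings and only five functions, a contradiction.
\end{proof}

\paragraph{Cancelling the trend.}
Fix an integer $Q\ge1$, and put $q=\lceil Q^{1/(d-1)}\rceil$ and $R=\lceil bdq\rceil$. Choose any $\Xi\subseteq\{1,\dots,q\}^{d-1}$ of size $Q$. We restrict $\Hyp$ to
\[
\Xs=\Xi\times\{1,\dots,R\},\qquad n=|\Xs|=QR.
\]
On $\Xs$ we have $|u_\beta|\le2R$ and $|g_j|\le80bq+R\le17R$. From now on $\beta$ is random. Its coordinates are independent, and each is the sum of two independent uniform variables on $[-b/2,b/2]$.

\begin{lemma}\label{lem:ridge}
Let $G_\beta:\R\to[-\Lambda,\Lambda]$ be $\Lambda$-Lipschitz functions that depend measurably on $\beta$. Then the function $f(x)=\E_\beta[G_\beta(u_\beta(x))]$ on $\Xs$ belongs to $20\Lambda R\cdot\Delta(\Hyp)$.
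\end{lemma}

\begin{proof}
Any $F:\Xs\to[-B,B]$ equals $B$ times the average of its thresholds over a uniform level in $[-B,B]$. If $F$ is a nondecreasing function of some $u_\beta$ or $g_j$, these thresholds lie in $\Hyp$, because $\Xs$ is finite. So such an $F$ lies in $B\cdot\Delta(\Hyp)$.

Apply this to $F=G_\beta(u_\beta)+\Lambda u_\beta$ with $B=3\Lambda R$, and average over $\beta$. Since $\E_\beta[u_\beta]=t$, we get $f+\Lambda t\in3\Lambda R\cdot\Delta(\Hyp)$. Next apply it to each $g_j$. Since $\frac15\sum_jg_j=-t$, we get $-\Lambda t\in17\Lambda R\cdot\Delta(\Hyp)$. Adding the two proves the claim.
\end{proof}

\paragraph{An almost orthogonal system.}
To build the functions $G_\beta$ we remove low frequencies, an idea familiar from lower bounds in geometric discrepancy~\cite{BC,CMS}. Let $\omega$ be the real, even function whose Fourier transform $\hat\omega(\nu)=\int\omega(z)e^{-2\pi i\nu z}\,dz$ is
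\[
\hat\omega(\nu)=\begin{cases}2^{-1/2}\cos\big(\pi(|\nu|-2)/2\big)&\text{if }1\le|\nu|\le3,\\0&\text{otherwise.}\end{cases}
\]
Both $\hat\omega(\nu)$ and $\nu\hat\omega(\nu)$ are continuous, compactly supported and piecewise smooth. Integrating by parts twice shows that $|\omega(z)|$ and $|\omega'(z)|$ are $O(1/(1+z^2))$. For every integer $k$,
\begin{equation}\label{eq:orth}
\int\hat\omega(\nu)^2e^{2\pi i\nu k}\,d\nu=\int_{-1}^1\frac{1+\cos\pi s}2\cos(2\pi ks)\,ds=\mathbf 1[k=0].
\end{equation}

Consider the Hilbert space of functions $\psi(\beta,\tau)$ with $\|\psi\|^2=\E_\beta\int_\R\psi(\beta,\tau)^2\,d\tau$. Map $\R^\Xs$ into it by
\[
(Tw)(\beta,\tau)=\sum_{x\in\Xs}w_x\,\omega(u_\beta(x)-\tau).
\]
The adjoint is $(T^*\psi)(x)=\E_\beta\int\psi(\beta,\tau)\,\omega(u_\beta(x)-\tau)\,d\tau$.

\begin{lemma}\label{lem:isometry}
In operator norm, $\|T^*T-I\|\le1/100$.
\end{lemma}

\begin{proof}
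Fix $w$ and put $a_\xi(\nu)=\sum_tw_{(\xi,t)}e^{-2\pi i\nu t}$. Each coordinate of $\beta$ satisfies
\[
\E\big[e^{2\pi is\beta_j}\big]=\chi(s):=\Big(\frac{\sin\pi bs}{\pi bs}\Big)^2,\qquad\chi(0)=1.
\]
Plancherel's theorem in $\tau$ gives
\[
\|Tw\|^2=\int\hat\omega(\nu)^2\sum_{\xi,\xi'\in\Xi}a_\xi(\nu)\overline{a_{\xi'}(\nu)}\prod_{j=1}^{d-1}\chi\big(\nu(\xi_j-\xi'_j)\big)\,d\nu.
\]
On the support of $\hat\omega$ we have $|\nu|\ge1$, so $\sum_{k\in\mathbb Z\setminus\{0\}}\chi(\nu k)\le1/(3b^2)$. The products therefore form a symmetric nonnegative matrix with unit diagonal, whose off-diagonal row sums are at most
\[
\big(1+1/(3b^2)\big)^{d-1}-1\le e^{1/300}-1\le1/100.
\]
Hence the inner sum is within a factor $1\pm1/100$ of $\sum_\xi|a_\xi(\nu)|^2$. By~\eqref{eq:orth}, the integral of $\hat\omega(\nu)^2\sum_\xi|a_\xi(\nu)|^2$ is $\|w\|_2^2$.
\end{proof}

\paragraph{Fitting a random labeling.}
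By Lemma~\ref{lem:isometry}, $T^*T\sigma$ is close to $\sigma$. We clip $T\sigma$ before applying $T^*$, so that Lemma~\ref{lem:ridge} applies to the result.

\begin{proof}[Proof of Lemma~\ref{lem:cone}]
Let $\sigma\in\{-1,1\}^\Xs$ be uniform and put $S=T\sigma$. For fixed $(\beta,\tau)$, the variance of $S(\beta,\tau)$ is
\[
V(\beta,\tau)=\sum_x\omega(u_\beta(x)-\tau)^2\le C_0Q,
\qquad\text{where }C_0=\sup_z\sum_{t\in\mathbb Z}\omega(t+z)^2<\infty.
\]
By~\eqref{eq:orth} with $k=0$, we also have $\int V(\beta,\tau)\,d\tau=n$.

Let $\psi$ be $S$ clipped to $[-K\sqrt Q,K\sqrt Q]$, where $K$ is a large universal constant. Pointwise, $(S-\psi)^2\le S^4/(K^2Q)$ and $\E_\sigma[S^4]\le3V^2$. Hence $\E_\sigma\|S-\psi\|^2\le3C_0n/K^2$.

Put $f=T^*\psi$. Then $f-\sigma=(T^*T-I)\sigma-T^*(S-\psi)$. By Lemma~\ref{lem:isometry}, for $K$ large enough,
\[
\E_\sigma\|f-\sigma\|_2^2\le\frac{2n}{10^4}+2\cdot\frac{101}{100}\cdot\frac{3C_0n}{K^2}\le\frac n{800}.
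\]
A point with $\sigma_xf(x)<1/2$ contributes more than $1/4$ to $\|f-\sigma\|_2^2$. So for at least half of all $\sigma$, there are at most $n/100$ such points.

We have $f(x)=\E_\beta[G_\beta(u_\beta(x))]$ with $G_\beta(z)=\int\psi(\beta,\tau)\,\omega(z-\tau)\,d\tau$. Both $|G_\beta|$ and $|G_\beta'|$ are at most
\[
\Lambda=K\sqrt Q\,\max\{\|\omega\|_1,\|\omega'\|_1\}=O(\sqrt Q).
\]
By Lemma~\ref{lem:ridge}, $f/(20\Lambda R)\in\Delta(\Hyp)$. Now $R=\Theta(d^{3/2}Q^{1/(d-1)})$, so Lemma~\ref{lem:extract} shows that $\Hyp$ interpolates at least
\[
\frac n{10}=\Omega\big(d^{3/2}Q^{d/(d-1)}\big)
\quad\text{points with margin}\quad
\frac1{40\Lambda R}\ge\alpha_0\,d^{-3/2}Q^{-(d+1)/(2(d-1))},
\]
for a universal constant $\alpha_0>0$.

Given $\gamma\le\alpha_0d^{-3/2}$, take $Q=\lfloor(\alpha_0d^{-3/2}/\gamma)^{2(d-1)/(d+1)}\rfloor\ge1$. The margin is then at least $\gamma$, and
\[
\VC_\gamma(\Hyp)=\Omega\Big(d^{3/2}\big(d^{3/2}\gamma\big)^{-2d/(d+1)}\Big)=\Omega\big(d^{-3/2}\gamma^{-2d/(d+1)}\big).
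\]
Together with Lemma~\ref{lem:vc}, this completes the proof.
\end{proof}

\section{Weak learners that use few samples}\label{sec:m0}

We prove the two parts of Theorem~\ref{thm:m0} in turn.

\paragraph{Upper bound.}
Suppose $\Con$ shatters a set $Y$ of size $n$. Run the weak learner on the uniform distribution over $Y$, with a uniformly random labeling $\sigma$. Let $Y'$ be the set of at most $m_0$ points that it sees, and let $h$ be its output. Given $Y'$, the labels outside $Y'$ are independent of $h$. Hence
\[
2\gamma n\le\E\sum_{x\in Y}\sigma_xh(x)=\E\sum_{x\in Y'}\sigma_xh(x)\le\E\max_{h'\in\Hyp}\sum_{x\in Y'}\sigma_xh'(x).
\]
The right side is at most $m_0$. It is also $O(\sqrt{dm_0})$, by the standard bound on the Rademacher complexity of a VC class~\cite[Section~8.3]{Ver}. Finally, $Y$ is $2\gamma$-interpolated by $\Hyp$, so $n=O(d\gamma^{-2})$ by Lemma~\ref{lem:upper}. Thus $\VC(\Con)=O(D_0)$. Hanneke's learner~\cite{Han} uses $O((\VC(\Con)+\ln(1/\delta))/\eps)$ samples, which proves the first part.

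\paragraph{Lower bound.}
We construct a $(\gamma,m_0)$-weak learner for all labelings of $\Omega(D_0)$ points. Let $B=\min\{\lfloor d/2\rfloor,m_0\}$, and let $k$ be the largest odd integer with $k\le\lceil m_0/(4B)\rceil$. Then $k\ge m_0/(8B)$. For a small universal constant $\alpha\in(0,1)$, put
\[
L=\big\lfloor\alpha\min\{\gamma^{-2},\sqrt k/\gamma\}\big\rfloor,
\]
which is at least $2$ when $\gamma$ is small. The domain is $\{1,\dots,B\}\times\{1,\dots,L\}$, viewed as $B$ blocks of $L$ points.

Polynomials of degree at most three over a binary field give a $4$-wise independent family of at most $(2L)^4$ functions $r:\{1,\dots,L\}\to\{-1,1\}$. Let $\Hyp$ consist of the hypotheses $(j,i)\mapsto s_jr(i)$, with $s\in\{-1,1\}^B$ and $r$ in this family. Then
\[
\VC(\Hyp)\le\log_2|\Hyp|\le B+4\log_2(2L)\le d/2+12\log_2(1/\gamma)\le d.
\]
The weak learner draws $r$ at random. If block $j$ receives at least $k$ samples, it lets $s_j$ be the majority of $y\,r(i)$ over the first $k$ samples $((j,i),y)$ in the block. Otherwise it lets $s_j$ be a random sign.

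Let $\mu(z)$ be the expected majority of $k$ independent signs with mean $z$. This function is odd, and for $k=2a+1$ its derivative is $k\binom{2a}a((1-z^2)/4)^a$. The derivative is nonnegative, and it is $\Omega(\sqrt k)$ when $|z|\le1/(2\sqrt k)$. Hence
\[
z\mu(z)=\Omega\big(\min\{|z|,\,z^2\sqrt k\}\big)\qquad\text{for }|z|\le1.
\]

Fix a target $c$, a distribution, and a block $j$ of positive mass. Let $p$ be the conditional distribution on the block, and put $Z=\sum_ip_i\,c(j,i)\,r(i)$. Under $p$, the expected correlation of the output with $c$ is
\[
\Pr[\text{block $j$ receives at least $k$ samples}]\cdot\E_r[Z\mu(Z)]\ge0.
\]
We bound both factors with the Paley--Zygmund inequality. First, $\E[Z^2]=\|p\|_2^2\ge1/L$ and $\E[Z^4]\le3\E[Z^2]^2$, so $Z^2\ge1/(2L)$ with probability at least $1/12$. Second, suppose the block has mass at least $1/(2B)$. Its number of samples is then binomial with mean at least $m_0/(2B)\ge1/2$. With probability at least $1/12$, this number is at least half its mean, and hence at least $k$.

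Blocks of mass at least $1/(2B)$ carry at least half of the total mass. So the expected correlation over the whole domain is $\Omega(\min\{L^{-1/2},\sqrt k/L\})$, which is at least $2\gamma$ when $\alpha$ is small. We thus have a $(\gamma,m_0)$-weak learner for all labelings of
\[
BL=\Omega\Big(\min\big\{B\gamma^{-2},\sqrt{Bm_0}/\gamma\big\}\Big)=\Omega(D_0)
\]
points. The lower bounds of~\cite{BEHW,EHKV} now give the second part.\qed

\section{Conclusion}

For every $d\ge5$, the sample complexity of weak to strong learning grows as $\gamma^{-2d/(d+1)}$ when the advantage tends to zero, and bagged AdaBoost attains this rate. This answers the question of Larsen and Ritzert about $\gamma<2^{-d}$ for these $d$. Three questions remain.

First, when negation is not free, the exponent is open for $d\in\{2,3,4\}$. Our argument needs $k\le d$ additional normals, with $k$ smaller than the largest antichain among the subsets of $k-1$ points. This first becomes possible at $k=5$. The formula is false for $d=1$, so the small dimensions may have exponents of their own.

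Second, when $\gamma<2^{-d^2}$ and negation is not free, our bounds differ by a factor $O(d^{5/2})$, independent of $\gamma$, $\eps$ and $\delta$. We did not optimize this factor, and we do not know whether it can be removed.

Third, Theorem~\ref{thm:m0} is information-theoretic, and we proved it tight only for $d=\Omega(\log(1/\gamma))$. It would be interesting to attain it by an efficient booster, and to understand how its saving combines with that of Theorem~\ref{thm:upper} when both $d$ and $m_0$ are small.

\begin{thebibliography}{99}\small
\bibitem{Ale} R. Alexander. Geometric methods in the study of irregularities of distribution. \emph{Combinatorica} 10, 1990.
\bibitem{AGHM} N. Alon, A. Gonen, E. Hazan and S. Moran. Boosting simple learners. \emph{TheoretiCS} 2, 2023. Preliminary version in STOC 2021.
\bibitem{BC} J. Beck and W. Chen. \emph{Irregularities of Distribution}. Cambridge University Press, 1987.
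\bibitem{BHKT} G. Blanc, A. Hayderi, C. Koch and L.-Y. Tan. The sample complexity of smooth boosting and the tightness of the hardcore theorem. \emph{FOCS}, 2024.
\bibitem{BEHW} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Learnability and the Vapnik--Chervonenkis dimension. \emph{Journal of the ACM} 36, 1989.
\bibitem{CMS} B. Chazelle, J. Matou\v sek and M. Sharir. An elementary approach to lower bounds in geometric discrepancy. \emph{Discrete \& Computational Geometry} 13, 1995.
\bibitem{CLZ} A. da Cunha, K. G. Larsen and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the $\gamma$-VC dimension. arXiv:2610.10383, 2026.
\bibitem{EHKV} A. Ehrenfeucht, D. Haussler, M. Kearns and L. Valiant. A general lower bound on the number of examples needed for learning. \emph{Information and Computation} 82, 1989.
\bibitem{Elt} J. Elton. Sign-embeddings of $\ell_1^n$. \emph{Transactions of the AMS} 279, 1983.
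\bibitem{FS} Y. Freund and R. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. \emph{Journal of Computer and System Sciences} 55, 1997.
\bibitem{Gia} A. Giannopoulos. On some vector balancing problems. \emph{Studia Mathematica} 122, 1997.
\bibitem{Glu} E. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Mathematics of the USSR-Sbornik} 64, 1989.
\bibitem{GKLMN} A. Gr{\o}nlund, L. Kamma, K. G. Larsen, A. Mathiasen and J. Nelson. Margin-based generalization lower bounds for boosted classifiers. \emph{NeurIPS}, 2019.
\bibitem{Han} S. Hanneke. The optimal sample complexity of PAC learning. \emph{Journal of Machine Learning Research} 17, 2016.
\bibitem{Hau} D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik--Chervonenkis dimension. \emph{Journal of Combinatorial Theory, Series A} 69, 1995.
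\bibitem{KV} M. Kearns and L. Valiant. Cryptographic limitations on learning Boolean formulae and finite automata. \emph{Journal of the ACM} 41, 1994.
\bibitem{KKM} B. Knaster, C. Kuratowski and S. Mazurkiewicz. Ein Beweis des Fixpunktsatzes f\"ur $n$-dimensionale Simplexe. \emph{Fundamenta Mathematicae} 14, 1929.
\bibitem{Lar} K. G. Larsen. Bagging is an optimal PAC learner. \emph{COLT}, 2023.
\bibitem{LR} K. G. Larsen and M. Ritzert. Optimal weak to strong learning. \emph{NeurIPS}, 2022. arXiv:2206.01563.
\bibitem{Mat} J. Matou\v sek. Tight upper bounds for the discrepancy of half-spaces. \emph{Discrete \& Computational Geometry} 13, 1995.
\bibitem{Sch} R. Schapire. The strength of weak learnability. \emph{Machine Learning} 5, 1990.
\bibitem{Sid} Z. \v Sid\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{Journal of the American Statistical Association} 62, 1967.
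\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{Wyn} A. Wyner. The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory} 21, 1975.
\end{thebibliography}

\end{document}
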